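# Soft Features Make Every Stationary Sequence Tagger Exponentially Compressible

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-state taggers that read a continuous input through a soft partition of the input space. We prove that the tag marginals of every stationary tagger with $m$ states are computed, up to squared error $\epsilon$, by a continuous weighted tagger with $(\log m)^{O(\log(1/\epsilon))}$ states. The inputs may be independent or hidden Markov. No rank, observability or mixing condition is placed on the tagger, and the bound holds at all sequence lengths. The exponent is optimal up to a constant factor. With a hard partition, or with probabilistic weights, $m^{\Omega(1)}$ states can be necessary. We also give an agnostic learning algorithm which, for each fixed accuracy, runs in time polynomial in $m$ and uses a number of labels polynomial in $\log m$.

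## 1 Introduction

Recasens and Quattoni [26] introduced continuous weighted finite-state sequence taggers (CWFSTs) for labelling streams such as video frames or sensor readings. A CWFST forms its transition matrix at each step by combining fixed operators, with coefficients given by features of the current input. In their experiments these features describe a soft partition of the input space. A CWFST with 31 states was more accurate than a weighted tagger on the corresponding hard partition, and also more accurate than a probabilistic tagger trained by EM.

Their theory assumes that the data come from a small CWFST satisfying a rank condition. Other guarantees for spectral learning make assumptions of the same kind [2, 15, 25]. This leaves open why a small linear model should fit at all. A mechanism with $B$ bits of memory has $2^B$ states, and its exact linear representation can have dimension exponential in $B$.

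In this paper we show that softness of the features is enough. Whatever a stationary mechanism does with its $B$ bits, its tag marginals are close to those of a CWFST with $B^{O(\log(1/\epsilon))}$ states. The reason is not that the mechanism forgets quickly, since its tags can depend substantially on inputs that are $4^B$ steps old. Rather, only a few directions of its state space correlate with low-degree functions of the past, and the dynamics along these directions are close to a short sum of damped exponentials.

The main contributions are: (1) a compression theorem for arbitrary stationary taggers with soft features (Theorem 1); (2) an agnostic learning algorithm whose label complexity is polylogarithmic in the number of states (Theorem 2); and (3) unconditional lower bounds showing that the size is optimal and that both soft features and general real weights are needed (Theorems 3 and 4).

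## 2 Models for Tagging with Soft Features

### 2.1 Preliminary: Continuous Weighted Taggers

Let $\mathcal X$ be an input space and $\Sigma$ a finite set of tags. A CWFST with $\hat m$ states computes

$$f(x,y)=\alpha_1^\top \hat A(x_1,y_1)\cdots \hat A(x_T,y_T)\,\alpha_\infty .$$

For each tag $\sigma$, the matrix $\hat A(a,\sigma)\in\mathbb R^{\hat m\times\hat m}$ is a linear function of a finite list of real features of $a\in\mathcal X$. The weights may have either sign and do not depend on time.

If the input sequence has density $p(x)$, the *marginals* of the CWFST are

$$\hat P_t(\sigma\mid x)=\frac1{p(x)}\sum_{y:\,y_t=\sigma}f(x,y).$$

The decoding rule of [26] outputs a tag maximizing $\hat P_t(\cdot\mid x)$ at each position.

### 2.2 Soft Taggers over Continuous Sequences

**Inputs.** A hidden Markov chain $(s_t)$ on $r$ *regimes* has transition matrix $Q$. Given the regimes, the inputs $x_t$ are independent with densities $\nu_{s_t}$. The case $r=1$ gives independent inputs.

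**Features.** The vector $\Phi(a)=(\phi_1(a),\dots,\phi_k(a))$ is a probability distribution over $k$ *topics*. We assume that for some $\gamma\in(0,1]$ and all $a,l,s,s'$,

$$\phi_l(a)\ge\frac\gamma k,\qquad \frac{\gamma}{r}\le Q(s,s')\le\frac1{\gamma r}. \tag{1}$$

The first condition says that the partition is soft. The second holds for some $\gamma$ whenever $Q$ is positive, and it is vacuous when $r=1$.

**Taggers.** A *mixture tagger* with $m$ states consists of nonnegative $m\times m$ matrices $O_l^\sigma$ such that each $\sum_\sigma O_l^\sigma$ is row-stochastic. At time $t$ a topic $z_t$ is drawn from $\Phi(x_t)$. The tagger then moves from $h_{t-1}$ to $h_t$ and emits $y_t$ with probability $O_{z_t}^{y_t}(h_{t-1},h_t)$. It is *stationary* if $(s_0,h_0)$ is drawn from an invariant law of the chain $(s_t,h_t)$. This chain may be reducible or periodic, and any invariant law is allowed.

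Write $P_t(\sigma\mid x)=\mathbb P[y_t=\sigma\mid x_{1:T}]$. The *error* of a predictor $\hat P$ at $(t,T)$ is

$$\mathrm{err}_{t,T}=\mathbb E\sum_{\sigma}\big(\hat P_t(\sigma\mid x)-P_t(\sigma\mid x)\big)^2 .$$

For $0<\epsilon\le 1/2$ our bounds are expressed in terms of

$$S=rk\left(2+\frac{\log(m|\Sigma|)}{\log(1/\epsilon)}\right).$$

### 2.3 Some Examples

**Transitions as mixtures.** For $r=1$ we recover the mixture model of [26, Section 2.3]. Its inputs are independent, so the matrix of correlations between consecutive feature vectors has rank one. The rank condition of [26] therefore fails on this model whenever $m>1$.

**Centroid features.** The experiments of [26] use features proportional to $\exp(-\mathrm{dist}(c,a)/\tau)$, where $c$ ranges over $k$ centroids. For cosine or correlation distance, the first condition of (1) holds with $\gamma=e^{-2/\tau}$.

**Recurrent networks.** Take any recurrent network with $B$ bits of state that reads symbols from $[k]$. Suppose each symbol is replaced by a uniformly random one with probability $\gamma$. The result is a mixture tagger with soft features and $m=2^B$, whatever the architecture and weights.

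Our results concern the marginals, which determine per-position tagging accuracy. They do not concern the joint law of the whole tag sequence. They also use stationarity, as does the analysis in [26].

## 3 Compression and Learning of Soft Taggers

We first compress the low-degree part of an arbitrary machine driven by independent letters. We then show that soft features leave little weight in high degrees, which gives the compression theorem. Finally we turn the construction into a learning algorithm.

### 3.1 The Low-Degree Part of a Finite Machine

Let $(\omega_t)_{t\in\mathbb Z}$ be i.i.d. *letters*. Let $\chi_1,\dots,\chi_{k'}$ be orthonormal mean-zero functions of a letter with $\sum_l\chi_l^2\le K^2$, where $K\ge2$. In particular $k'\le K^2$.

Let $(\omega_t,c_t)$ be a stationary process in which the *configuration* $c_t$ takes at most $M$ values. The letter $\omega_t$ is independent of the past, and $c_t$ is drawn from row $c_{t-1}$ of the stochastic matrix

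$$A(\omega_t)=A+\sum_l\chi_l(\omega_t)B_l .$$

Let $\pi$ be the law of $c_0$, restricted to its support. Norms, adjoints and inner products of functions of a configuration refer to $\pi$. Unmarked norms are $L^2$ norms, and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. We have

$$(Av)(c)=\mathbb E[v(c_1)\mid c_0=c],\qquad (B_lv)(c)=\mathbb E[\chi_l(\omega_1)v(c_1)\mid c_0=c]. \tag{2}$$

Bessel's inequality gives $\|Av\|^2+\sum_l\|B_lv\|^2\le\|v\|^2$. For $e=(l,j)$ with $j\ge0$, put $L_e=B_lA^j$. Telescoping yields

$$\sum_e\|L_ev\|^2\le\|v\|^2 . \tag{3}$$

To a word $\mathbf e=(e_1,\dots,e_q)$ with $e_i=(l_i,j_i)$ we associate the times $t_1=-j_1$ and $t_{i+1}=t_i-1-j_{i+1}$. Its *monomial* is $\chi_{\mathbf e}=\prod_i\chi_{l_i}(\omega_{t_i})$, of degree $|\mathbf e|=q$. The monomials are orthonormal. Expanding $\pi^\top A(\omega_{-T+1})\cdots A(\omega_0)v$ and letting $T\to\infty$ gives

$$\mathbb E[v(c_0)\mid\omega]=\sum_{\mathbf e}\hat v(\mathbf e)\chi_{\mathbf e},\qquad \hat v(\mathbf e)=\langle 1,L_{e_q}\cdots L_{e_1}v\rangle. \tag{4}$$

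Define positive semidefinite operators $\Gamma_q$ by $\langle v,\Gamma_qv\rangle=\sum_{|\mathbf e|\le q}\hat v(\mathbf e)^2$. By (4),

$$\Gamma_{q+1}=\Gamma_0+\sum_eL_e^*\Gamma_qL_e. \tag{5}$$

Fix a degree $d\ge1$ and an accuracy $\epsilon'\in(0,1]$, and set

$$\eta=\frac{\epsilon'}{200d^3},\qquad b=2+\frac{\ln M}{d},\qquad W=\frac{(8bK^2)^{d+1}}{\eta}.$$

Let $V$ be the span of the eigenvectors of $\Gamma_d$ with eigenvalue at least $\eta$, and let $\Pi$ be the orthogonal projection onto $V$.

**Lemma 1.** *We have $\dim V\le W$ and $\sum_e\|\Pi L_e\|_F^2\le W$. Every unit vector $u\in V$ has $\|u\|_4\le W$.*

*Proof.* We first show that every combination $g$ of monomials of degree at most $q$ satisfies

$$\|g\|_a^2\le(aK^2)^q\|g\|_2^2\qquad(a\ge2). \tag{6}$$

We use the inequality $\|X+Y\|_a^2\le\|X\|_a^2+(a-1)\|Y\|_a^2$, valid when $\mathbb E[Y\mid X]=0$ [27]. For a finite sum, group the monomials by their latest time:

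$$g=g_\emptyset+\sum_t\sum_l\chi_l(\omega_t)g_{t,l}(\omega_{<t}).$$

The $t$-th term has square at most $K^2\sum_lg_{t,l}^2$. Hence $\|g\|_a^2\le g_\emptyset^2+aK^2\sum_{t,l}\|g_{t,l}\|_a^2$, and (6) follows by induction on $q$. Fatou's lemma extends it to infinite sums.

By duality, (6) gives $\langle v,\Gamma_{d+1}v\rangle\le(bK^2)^{d+1}\|v\|_{b/(b-1)}^2$. Summing over the orthonormal basis $1_c/\sqrt{\pi_c}$,

$$\operatorname{tr}\Gamma_{d+1}\le(bK^2)^{d+1}\sum_c\pi_c^{1-2/b}\le(bK^2)^{d+1}M^{2/b}\le\eta W .$$

Since $\Pi\preceq\Gamma_d/\eta$, the first two claims follow from this bound and (5).

A unit vector $u\in V$ equals $\Gamma_dv$ for some $v$ with $\|v\|\le1/\eta$. Moreover $\Gamma_dv=\mathbb E[g\mid c_0]$, where $g=\sum_{|\mathbf e|\le d}\hat v(\mathbf e)\chi_{\mathbf e}$. So (6) gives $\|u\|_4\le(2K)^d/\eta\le W$. □

The next lemma takes the place of a mixing assumption. Its proof uses only (2) and (3), and does not need $A(\omega)$ to be affine in the $\chi_l$.

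**Lemma 2.** *For every unit vector $v$, every $l$ and every integer $N\ge1$,*

$$\sum_{j\ge N}\|B_lA^jv\|_1^2\le\sqrt{2K}\,M^{5/4}N^{-1/4}.$$

*Proof.* Put $\delta_j=B_lA^jv$ and $\mathcal G(v)=\sum_{c,c'}\pi_c\pi_{c'}|v(c)-v(c')|$. For two independent copies of the process, $\mathcal G(v)=\mathbb E|v(c_1)-v(c_1')|$.

Condition on $c_0=c$ and $c_0'=c'$. By Jensen's inequality the conditional expectation is at least $|Av(c)-Av(c')|$. When $c=c'$ it is also at least

$$\mathbb E\big[\,|v(c_1)-Av(c)|\;\big|\;c_0=c\big]\ge|B_lv(c)|/K .$$

Thus $\mathcal G(v)\ge\mathcal G(Av)+K^{-1}\sum_c\pi_c^2|B_lv(c)|$ for every $v$. Telescoping, with $\mathcal G(v)\le2$, gives $\sum_{j,c}\pi_c^2|\delta_j(c)|\le2K$. By (3), $\sum_{j,c}\pi_c\delta_j(c)^2\le1$. Cauchy–Schwarz now gives

$$\sum_{j,c}|\pi_c\delta_j(c)|^{3/2}\le\sqrt{2K}. \tag{7}$$

Fix $c$. As $v'$ varies, the sequences $(B_lA^jv'(c))_{j\ge0}$ form a subspace of $\ell_2$ of dimension at most $M$ that is invariant under the left shift. Let $\lambda_j$ be the largest squared $j$-th entry of a unit vector in this subspace, or zero if the subspace is trivial. Shift invariance gives $\lambda_{j+1}\le\lambda_j$, and $\sum_j\lambda_j$ equals the dimension. Hence $\lambda_j\le M/(j+1)$. For $j\ge N$ it follows that

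$$|\pi_c\delta_j(c)|^2\le\frac MN\,\pi_c^2\sum_i\delta_i(c)^2\le\frac MN .$$

With (7) we obtain $\sum_{j\ge N}\sum_c|\pi_c\delta_j(c)|^2\le\sqrt{2K}(M/N)^{1/4}$. Finally, $\|\delta_j\|_1^2\le M\sum_c|\pi_c\delta_j(c)|^2$. □

Put $F_e=\Pi L_e\Pi$. These operators act on a small space, but there is one for each lag $j$. We now approximate them all by a short exponential sum. For a family $G=(G_e)$ of operators on the complexification of $V$, write

$$\|G\|_*^2=\sup_{\|v\|=1}\sum_e\|G_ev\|^2 .$$

Then $\|G\|_*^2\le\sum_e\|G_e\|_F^2$, and $\|F\|_*\le1$ by (3). Set

$$N=\lceil M^5W^{48}\rceil,\qquad \theta=1-\eta/N,\qquad \Lambda=W\ln(N/\eta),\qquad J=\lceil\Lambda^2/\eta\rceil .$$

Let $\mathcal Z$ be the set of complex $\zeta$ with $|\zeta|^2\le\theta$ whose real and imaginary parts are integer multiples of $\Delta=\sqrt\eta(1-\theta)^{3/2}/(2\Lambda)$. Since $\ln M$, $d$ and $1/\eta$ are at most $W$, we have

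$$\Lambda=O(W^2),\qquad J=O(W^5),\qquad|\mathcal Z|=(MW)^{O(1)}.$$

**Lemma 3.** *There are points $\zeta_1,\dots,\zeta_J\in\mathcal Z$ and operators $G_{l,a}$ such that $\tilde F_{(l,j)}=\sum_{a=1}^J\zeta_a^jG_{l,a}$ satisfies*

$$\|F-\tilde F\|_*\le4\sqrt\eta,\qquad\sum_{l,a}\frac{\|G_{l,a}\|_F}{\sqrt{1-|\zeta_a|^2}}\le K\Lambda .$$

*Proof.* We damp the long lags, write the damped family as an integral of exponentials, and then sample and round.

*Damping.* For unit vectors $u,v\in V$ put $\delta_j=B_lA^jv$. Hölder's inequality and Lemma 1 give

$$\langle u,\delta_j\rangle^2\le W^2\|\delta_j\|_{4/3}^2\le W^2\|\delta_j\|_1\|\delta_j\|_2 .$$

Sum over $j\ge N$ using Cauchy–Schwarz, Lemma 2 and (3). Then sum over $l$, and over $u,v$ in an orthonormal basis of $V$. The result is

$$\sum_l\sum_{j\ge N}\|F_{(l,j)}\|_F^2\le K^2W^4(2K)^{1/4}M^{5/8}N^{-1/8}\le W^{-1}\le\eta .$$

Let $F^\theta_{(l,j)}=\theta^{j+1}F_{(l,j)}$. Since $1-\theta^{j+1}\le\eta$ for $j<N$, we get $\|F-F^\theta\|_*^2\le\eta^2+\eta\le2\eta$.

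*An integral formula.* For $|\zeta|<1$ let $R(\zeta)=\sum_j\zeta^jA^j$, so that $R(\zeta)^2=\sum_j(j+1)\zeta^jA^j$. Define

$$G_l(\zeta)=\Pi B_lR(\zeta)^2\Pi,\qquad X(\zeta)=\big(\bar\zeta^{\,j}G_l(\zeta)\big)_{l,j}.$$

We regard $X(\zeta)$ as a vector in the Hilbert space of families with squared norm $\sum_e\|\cdot\|_F^2$. Thus

$$\|X(\zeta)\|^2=\frac{\sum_l\|G_l(\zeta)\|_F^2}{1-|\zeta|^2}.$$

Integrate over $|\zeta|^2\le\theta$ with respect to area, normalized so that the unit disc has measure one. Distinct powers of $\zeta$ are orthogonal and $\int|\zeta|^{2j}=\theta^{j+1}/(j+1)$. Therefore $\int X=F^\theta$.

On the circle $|\zeta|^2=s$, Parseval's identity and Lemma 1 give

$$\operatorname{avg}\sum_l\|\Pi B_lR(\zeta)\|_F^2\le W,\qquad \operatorname{avg}\|R(\zeta)\Pi\|_F^2=\sum_js^j\|A^j\Pi\|_F^2\le\frac W{1-s}.$$

Since $\|G_l(\zeta)\|_F\le\|\Pi B_lR(\zeta)\|_F\|R(\zeta)\Pi\|_F$, Cauchy–Schwarz bounds the average of $\|X\|$ on this circle by $W/(1-s)$. Hence

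$$\Lambda_0:=\int\|X\|\le\int_0^\theta\frac{W\,ds}{1-s}=\Lambda .$$

*Sampling.* If $\Lambda_0=0$, take $\tilde F=0$. Otherwise draw $J$ independent points $\xi_a$ with density $\|X\|/\Lambda_0$. The average of the vectors $\Lambda_0X(\xi_a)/\|X(\xi_a)\|$ has mean $F^\theta$ and mean squared deviation at most $\Lambda^2/J\le\eta$. Fix an outcome with deviation at most $\sqrt\eta$, and put

$$G_{l,a}=\frac{\Lambda_0\,G_l(\xi_a)}{J\,\|X(\xi_a)\|}.$$

Then

$$\Big(\sum_l\|G_{l,a}\|_F^2\Big)^{1/2}=\frac{\Lambda_0}J\sqrt{1-|\xi_a|^2}. \tag{8}$$

*Rounding.* Obtain $\zeta_a\in\mathcal Z$ by rounding both parts of $\bar\xi_a$ toward zero. On our disc the map $\zeta\mapsto(\zeta^j)_j\in\ell_2$ is Lipschitz with constant $\sqrt2(1-\theta)^{-3/2}$. By (8), rounding adds an error of at most $2\Delta\Lambda(1-\theta)^{-3/2}=\sqrt\eta$. The total error is at most $(\sqrt2+2)\sqrt\eta$. The second claim follows from (8), $|\zeta_a|\le|\xi_a|$ and $k'\le K^2$. □

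Let $\mathcal D$ be the dictionary of real and imaginary parts of the functions

$$\sum_{j_1,\dots,j_q\ge0}\ \Big(\prod_{i=1}^q\sqrt{1-|\zeta_i|^2}\,\zeta_i^{j_i}\Big)\ \chi_{((l_1,j_1),\dots,(l_q,j_q))}, \tag{9}$$

over all $0\le q\le d$, $l_i\in[k']$ and $\zeta_i\in\mathcal Z$. Its elements have norm at most one. It has size $(MW)^{O(d)}$ and does not depend on $A$ or the $B_l$.

**Proposition 1.** *There are real matrices $\Theta(\omega)$ of order $O(W^7)$ and a stationary square-integrable row vector $Z_t$, determined by $\omega_{\le t}$, such that $Z_t=Z_{t-1}\Theta(\omega_t)$. The first coordinate vector $\iota$ satisfies $\Theta(\omega)\iota=\iota$ and $Z_t\iota=1$. For every $v$ there is a vector $\beta_v$ with*

$$\Big\|Z_0\beta_v-\sum_{|\mathbf e|\le d}\hat v(\mathbf e)\chi_{\mathbf e}\Big\|^2\le\epsilon'\|v\|^2 .$$

*Moreover $Z_0\beta_v$ is a combination of elements of $\mathcal D$ whose coefficients have absolute sum at most $\Lambda'\|v\|$, where $\Lambda'=4(K\Lambda)^d$.*

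*Proof.* For $|\mathbf e|=q\le d$ put $\tilde v(\mathbf e)=\langle1,\tilde F_{e_q}\cdots\tilde F_{e_1}\Pi v\rangle$, with $\langle 1,\cdot\rangle$ extended complex-linearly. We compare $\tilde v$ and $\hat v$ in $\ell_2$ over the words of length $q$.

First insert $q+1$ copies of $\Pi$ into (4), from right to left. For $0\le i\le q$, the $i$-th insertion changes the coefficient by

$$\langle1,L_{e_q}\cdots L_{e_{i+1}}(I-\Pi)u\rangle,\qquad u=L_{e_i}\Pi\cdots L_{e_1}\Pi v,$$

where $u=v$ if $i=0$. The sum of squares over $e_{i+1},\dots,e_q$ is at most

$$\langle(I-\Pi)u,\Gamma_d(I-\Pi)u\rangle\le\eta\|u\|^2 .$$

By (3), the sum of $\|u\|^2$ over $e_1,\dots,e_i$ is at most $\|v\|^2$. So each insertion costs at most $\sqrt\eta\|v\|$.

Next replace the $q$ factors $F$ by $\tilde F$, one at a time. The norm $\|\cdot\|_*$ is submultiplicative under composition of families. So each replacement costs at most $4\sqrt\eta(1+4\sqrt\eta)^d\|v\|\le8\sqrt\eta\|v\|$.

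The total cost in degree $q$ is at most $10d\sqrt\eta\|v\|$. Summing the squares over $0\le q\le d$ gives at most $200d^3\eta\|v\|^2=\epsilon'\|v\|^2$.

It remains to compute $\sum\tilde v(\mathbf e)\chi_{\mathbf e}$ by a recurrence. Define linear functionals on the complexification of $V$ by $Y^{(0)}_t=\langle1,\cdot\rangle$ and, for $1\le q\le d$ and $a\in[J]$,

$$X_t^{(q,a)}=\zeta_aX_{t-1}^{(q,a)}+\sum_l\chi_l(\omega_t)\,Y_{t-1}^{(q-1)}G_{l,a},\qquad Y_t^{(q)}=\sum_aX_t^{(q,a)}. \tag{10}$$

As $|\zeta_a|<1$, unrolling gives a stationary solution in $L^2$. It satisfies $Y_0^{(q)}\Pi v=\sum_{|\mathbf e|=q}\tilde v(\mathbf e)\chi_{\mathbf e}$.

Let $Z_t$ list the constant 1 and the real and imaginary parts of the coordinates of all $X_t^{(q,a)}$. Its length is at most $1+2dJW=O(W^7)$. Choose $\beta_v$ so that $Z_t\beta_v=\operatorname{Re}\sum_qY_t^{(q)}\Pi v$. Taking real parts does not increase the error.

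Finally, expand each $\tilde F$ into its $J$ terms. By Lemma 3, the resulting coefficients on the functions (9) have absolute sum at most $\sum_{q\le d}(K\Lambda)^q\|v\|\le2(K\Lambda)^d\|v\|$. Separating real and imaginary parts at most doubles this. □

### 3.2 Soft Features and the Compression Theorem

We now put a stationary mixture tagger into the form of Section 3.1. The first step splits the choice of topic into two stages. Put

$$\phi_u'(a)=\frac{\phi_u(a)-\gamma/(2k)}{1-\gamma/2},\qquad\rho_u(l)=\Big(1-\frac\gamma2\Big)1[l=u]+\frac\gamma{2k}.$$

Drawing $u_t$ from $\phi'(x_t)$ and then $z_t$ from $\rho_{u_t}$ gives $z_t$ the law $\Phi(x_t)$. The pairs $w_t=(s_t,u_t)$ form a Markov chain on $n=rk$ points. Let $\mu(s,u)=r^{-1}\int\nu_s\phi_u'$. By (1), the transition matrix $\bar Q$ of this chain satisfies

$$\gamma\mu(w')\le\bar Q(w,w')\le\mu(w')/\gamma,\qquad\mu(w')\ge\gamma/(2n). \tag{11}$$

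Given the $w_t$, the inputs are independent of one another and of the topics, states and tags. When $w_t=w=(s,u)$, the input $x_t$ has density $\tilde\nu_w=\nu_s\phi_u'/(r\mu(w))$.

The second step generates $(w_t)$ by i.i.d. random maps, $w_t=\omega_t(w_{t-1})$. With probability $\gamma/2$ the letter is a *reset*: a constant map whose value has law $\mu$. Otherwise its values $\omega(w)$ are independent, with laws $(\bar Q(w,\cdot)-\gamma\mu/2)/(1-\gamma/2)$. These laws give each point mass at least $\gamma^2/(4n)$. The letter also records which case occurred.

Let the $\chi_l$ be an orthonormal basis of the mean-zero functions in the span of the indicators $1[\omega(w)=w']$. Under the non-reset law, any $g$ in this span is a constant plus $n$ independent centred terms. Cauchy–Schwarz gives, at every letter,

$$g^2\le(1+4n^2/\gamma^2)\,\mathbb E[g^2\mid\text{no reset}]\le(10n^2/\gamma^2)\,\mathbb Eg^2 .$$

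So we may take $K=4n/\gamma$.

The configurations are $c_t=(w_t,h_t,y_t)$, and $M=nm|\Sigma|$. The transition matrix given $\omega$ has entries $1[\omega(w)=w']\sum_l\rho_{u'}(l)O_l^{y'}(h,h')$, which are affine in the $\chi_l$. We extend this stationary process to all $t\in\mathbb Z$ and draw each $x_t$ independently from $\tilde\nu_{w_t}$. This preserves the law of $(x_{1:T},y_{1:T})$. Let $v_\sigma$ be the indicator that a configuration has tag $\sigma$, so that $\sum_\sigma\|v_\sigma\|^2=1$.

**Lemma 4.** *There is $\tau\in(0,1]$, depending only on $\gamma$, such that*

$$\sum_\sigma\sum_{\mathbf e}(1+\tau)^{|\mathbf e|}\,\hat v_\sigma(\mathbf e)^2\le2 .$$

*Proof.* The constants $C_i\ge1$ below are bounded by polynomials in $1/\gamma$. Fix $w_0$, and let $G$ be any function of the path $w=w_{1:T}$ with values in a Hilbert space. We use two difference operators:

- $\partial_iG$ is $G$ minus its average over the coordinate $w_i$ under $\mu$.
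- $D_tG$ is $G$ minus its expectation over the letter $\omega_t$, with $G$ viewed as a function of the letters.

Write $\partial_I$ and $D_U$ for their products over sets of positions. By (11), the conditional law of $w_i$ given the rest of the path is at least $\gamma^3\mu$. Hence

$$\|\partial_iG\|^2\le C_0\|G\|^2,\qquad C_0=4\gamma^{-3}. \tag{12}$$

*One letter.* Let $w'$ be the path obtained by resampling $\omega_t$. For $t-1\le i\le T$ form the hybrid $w^{(i)}=(w'_{\le i},w_{>i})$, and let $\mathcal E_i$ be the event that there is no reset at times $t+1,\dots,i$. Put $\kappa=(1-\gamma^2/2)^{1/2}$. We claim that for every nonnegative function $H$ of a path,

$$\mathbb E[H(w^{(i)})1_{\mathcal E_i}]\le\gamma^{-2}\kappa^{2(i-t)}\,\mathbb EH(w). \tag{13}$$

This is immediate for $i=t-1$. For $i\ge t$, condition on all letters up to time $i$, including the resampled one. By (11), the law of the continuation from $w_i$ is at most $\gamma^{-2}$ times that of the continuation from $w_i'$. So the left side is at most $\gamma^{-2}\mathbb E[H(w')1_{\mathcal E_i}]$. Given $w'$, resets occur independently, each with probability at least $\gamma^2/2$. This proves (13).

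The hybrids $w^{(i)}$ and $w^{(i-1)}$ differ only at position $i$, and they coincide outside $\mathcal E_i\subseteq\mathcal E_{i-1}$. Therefore

$$G(w')-G(w)=\sum_{i\ge t}\big(\partial_iG(w^{(i)})-\partial_iG(w^{(i-1)})\big)1_{\mathcal E_i}.$$

By (13), the $i$-th term has norm at most $3\gamma^{-1}\kappa^{i-t}\|\partial_iG\|$. Since $\|D_tG\|\le\|G(w')-G(w)\|$, Cauchy–Schwarz gives

$$\|D_tG\|^2\le C_1\sum_{i\ge t}\kappa^{i-t}\|\partial_iG\|^2 . \tag{14}$$

*Several letters.* Let $C_2=(1+C_0)C_1/(1-\kappa)$. We prove by induction on $j$, for all $T$ and $G$, that

$$\sum_{|U|=j}\|D_UG\|^2\le C_2^j\sum_{|I|\le j}\|\partial_IG\|^2 . \tag{15}$$

The case $j=0$ is trivial. View $D_tG$ as a function $G_t$ of $w_{1:t-1}$, taking values in the Hilbert space of functions of $\omega_{t:T}$. The path from time $t$ onward depends on the earlier path only through $w_{t-1}$. Hence $\partial_IG_t=(\partial_IG)_t$ for $I\subseteq[1,t-2]$.

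Split the sets $U$ of size $j+1$ by their largest element $t$. Apply the induction hypothesis to $G_t$, and remove any factor $\partial_{t-1}$ by (12). This gives

$$\sum_{|U|=j+1}\|D_UG\|^2\le C_2^j(1+C_0)\sum_t\ \sum_{I\subseteq[1,t-2],\,|I|\le j}\|D_t\partial_IG\|^2 .$$

Now apply (14). A set $I\cup\{i\}$ determines $i$ as its largest element, and its weights $\kappa^{i-t}$ sum over $t$ to at most $1/(1-\kappa)$. This proves (15) for $j+1$.

*Softness.* Fix $c_0$. Let $Y(z)\in\mathbb R^\Sigma$ be the law of $y_T$ given the topics $z_{1:T}$, so that $|Y|\le1$. Take

$$G(w)=\sum_zY(z)\prod_i\rho_{u_i}(z_i),\qquad G^I(w)=\mathbb E\Big[Y(z)\prod_{i\in I}\Big(1-\frac1{k\rho_{u_i}(z_i)}\Big)\Bigm|w\Big].$$

On expanding the product, each term of $G^I-G$ is free of some coordinate $w_i$ with $i\in I$. So $\partial_IG=\partial_IG^I$. Given $w$, the factors in the product are independent and centred, with variances at most $2/\gamma$. Bessel's inequality gives $\sum_{|I|\le j}|G^I(w)|^2\le(2/\gamma)^j$. With (12) and (15) we obtain

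$$\sum_{|U|=j}\|D_UG\|^2\le C_3^j,\qquad C_3=2C_0C_2/\gamma .$$

By convexity the same bound holds for the average of $G$ over $c_0\sim\pi$, which is $(\mathbb E[v_\sigma(c_T)\mid\omega_{1:T}])_\sigma$. The operator $D_U$ keeps exactly the monomials whose times include $U$. Letting $T\to\infty$ gives

$$\sum_{\sigma,\mathbf e}\binom{|\mathbf e|}j\hat v_\sigma(\mathbf e)^2\le C_3^j .$$

Multiply by $\tau^j$, where $\tau=1/(2C_3)$, and sum over $j$. □

**Theorem 1.** *Assume (1) and let $0<\epsilon\le1/2$. For every stationary mixture tagger with $m$ states there is a CWFST over the features $\nu_s\phi_l$ with at most*

$$S^{\,C\log(1/\epsilon)}$$

*states such that $\sum_yf(x,y)=p(x)$ and $\mathrm{err}_{t,T}\le\epsilon$ for all $1\le t\le T$. The constant $C$ depends only on $\gamma$.*

*Proof.* Take $d=\lceil\ln(4/\epsilon)/\ln(1+\tau)\rceil$. By Lemma 4 the total squared weight in degrees above $d$ is at most $\epsilon/2$. Apply Proposition 1 with $\epsilon'=\epsilon/2$, and write $\beta_\sigma=\beta_{v_\sigma}$. The two errors are orthogonal, so

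$$\mathbb E\sum_\sigma\big(Z_t\beta_\sigma-\mathbb P[y_t=\sigma\mid\omega]\big)^2\le\epsilon .$$

Inputs and tags are independent given $\omega$. Conditioning on $x_{1:T}$ and using Jensen's inequality gives

$$\mathbb E\sum_\sigma\big(\mathbb E[Z_t\beta_\sigma\mid x]-P_t(\sigma\mid x)\big)^2\le\epsilon . \tag{16}$$

Add $(\iota-\sum_{\sigma'}\beta_{\sigma'})/|\Sigma|$ to each $\beta_\sigma$, so that $\sum_\sigma\beta_\sigma=\iota$. This projects the predicted vector onto the hyperplane of vectors with sum one. That hyperplane contains $P_t(\cdot\mid x)$, so (16) is preserved. Define

$$\Omega_\sigma=\beta_\sigma\iota^\top+(I-\iota\iota^\top)/|\Sigma| .$$

Then $\sum_\sigma\Omega_\sigma=I$ and $\Omega_\sigma\iota=\beta_\sigma$.

The CWFST has one block of states for each of the $n$ values of $w$. Block $w$ of $\alpha_1^\top$ is $\mathbb E[Z_01[w_0=w]]$, and each block of $\alpha_\infty$ is $\iota$. Block $(w,w')$ of $\hat A(a,\sigma)$ is

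$$\tilde\nu_{w'}(a)\;\mathbb E\big[1[\omega(w)=w']\,\Theta(\omega)\big]\;\Omega_\sigma . \tag{17}$$

Each $\tilde\nu_{w'}$ is a linear combination of the features $\nu_s\phi_l$. Summing over paths and using the independence of the letters,

$$f(x,y)=p(x)\,\mathbb E\big[Z_0\Theta(\omega_1)\Omega_{y_1}\cdots\Theta(\omega_T)\Omega_{y_T}\iota\bigm|x\big].$$

Since $\Theta(\omega)\iota=\iota$, it follows that $\sum_yf(x,y)=p(x)$ and $\hat P_t(\sigma\mid x)=\mathbb E[Z_t\beta_\sigma\mid x]$. The error bound is now (16).

There are $O(nW^7)$ states. We have $\ln(1/\epsilon)\le d=O_\gamma(\log(1/\epsilon))$, $b\le S$ and $K\le4S/\gamma$. Hence $W\le S^{O_\gamma(\log(1/\epsilon))}$. □

**Corollary 1.** *At every position, max-marginal decoding with this CWFST has error probability at most $\sqrt{2\epsilon}$ above that of the Bayes-optimal tagger.*

*Proof.* Let $\hat\sigma$ and $\sigma^*$ maximize $\hat P_t$ and $P_t$ respectively. Then $P_t(\sigma^*\mid x)-P_t(\hat\sigma\mid x)\le\sqrt2\,|\hat P_t(\cdot\mid x)-P_t(\cdot\mid x)|$. Take expectations. □

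### 3.3 Learning Algorithm

Proposition 1 approximates every tagger within a bounded convex hull of one known dictionary. Learning therefore reduces to a convex problem. The learner is given:

- The features, the input model $(Q,\nu)$ and the means $\int\nu_s\phi_l$. None of these involves tags.
- A bound $m$, and parameters $\gamma$, $\epsilon\le1/2$ and $\delta$.
- Independent examples $(x_{1:T},t,y)$, each with a single labelled position $t$ chosen independently of $x$.

The conditional law of the label $y$ is arbitrary. The risk of a predictor is

$$\mathcal R(\hat P)=\mathbb E\sum_\sigma\big(\hat P_t(\sigma\mid x)-1[y=\sigma]\big)^2 .$$

Running time counts real arithmetic operations and evaluations of $\nu_s$ and $\phi_l$.

Take the parameters from the proof of Theorem 1 at accuracy $\epsilon^2/64$. For $\psi\in\mathcal D$, let $\bar\psi(x,t)$ be the conditional expectation given $x$ of $\psi$ shifted to time $t$. Put $\xi=\epsilon/(36|\Sigma|\Lambda'^2)$. The algorithm has three steps.

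1. Estimate all the moments $\mathbb E[\bar\psi\bar\psi']$ and $\mathbb E[\bar\psi\,1[y=\sigma]]$ to accuracy $\xi$, by medians of means.
2. For each $\sigma$, start from $g=0$ and repeat the following $\lceil\xi^{-1}\ln(6|\Sigma|/\epsilon)\rceil$ times. Choose $g'\in\{\pm\Lambda'\bar\psi:\psi\in\mathcal D\}$ minimizing the estimate of $\mathbb E[(g-1[y=\sigma])g']$, and replace $g$ by $(1-\xi)g+\xi g'$.
3. Run the recurrences of the selected elements in parallel, normalize the outputs to sum to one as in Theorem 1, and form the CWFST (17).

**Theorem 2.** *Assume (1). With probability at least $1-\delta$ the algorithm returns a CWFST with*

$$\mathcal R(\hat P)\le\inf_P\mathcal R(P)+\epsilon,$$

*where $P$ ranges over the marginals of all stationary mixture taggers with at most $m$ states. For a constant $C$ depending only on $\gamma$:*

- *it uses at most $|\Sigma|^2S^{C\log^2(1/\epsilon)}\log(2/\delta)$ labels;*
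- *its output has at most $|\Sigma|^2S^{C\log^2(1/\epsilon)}$ states;*
- *its running time is at most $T\,(m|\Sigma|)^{C\log(1/\epsilon)}S^{C\log^2(1/\epsilon)}\log(2/\delta)$.*

*Proof.* By Jensen's inequality and (6), $\|\bar\psi\|\le1$ and $\|\bar\psi\|_4\le(2K)^d$. Each variable averaged in Step 1 thus has variance at most $(2K)^{4d}$. So $O(\xi^{-2}(2K)^{4d}\log(|\mathcal D||\Sigma|/\delta))$ examples make all estimates accurate with probability at least $1-\delta$.

Fix $\sigma$. Let $E(g)$ be the excess of $\mathbb E(g-1[y=\sigma])^2$ over its minimum on the convex hull of the functions $\pm\Lambda'\bar\psi$. Initially $E\le1$. The quantities compared in Step 2 have error at most $2\xi\Lambda'^2$. Expanding the square and using convexity gives

$$E\big((1-\xi)g+\xi g'\big)\le(1-\xi)E(g)+8\xi^2\Lambda'^2+4\xi^2\Lambda'^2 .$$

At termination, $E\le\epsilon/(6|\Sigma|)+12\xi\Lambda'^2=\epsilon/(2|\Sigma|)$.

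Let $P$ be any competing tagger. By Proposition 1 and (16), there is a predictor within $L^2$ distance $\epsilon/8$ of $P$ whose coordinates all lie in this convex hull. As $\mathcal R(P)\le2$, its risk is at most $\mathcal R(P)+\epsilon/2$. The normalization in Step 3 does not increase the risk. This proves the guarantee.

Each $\psi$ is computed by a recurrence of the form (10) with one complex scalar per level. By (17), $\bar\psi$ can be evaluated with $T\operatorname{poly}(n,d)$ operations. Its initial vector is found level by level from the stationarity equations, whose matrices $I-\zeta\bar Q$ are invertible. The resource bounds follow from $\Lambda'=W^{O(d)}$ and $|\mathcal D|=(MW)^{O(d)}$. □

If the labels come from a stationary $m$-state tagger, the excess risk equals the error averaged over $t$. The argument of Corollary 1 then shows that the learned tagger is within $\sqrt{2\epsilon}$ of the Bayes accuracy.

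## 4 Related Work

Spectral algorithms for HMMs [15], transducers [2], CWFSTs [26] and linear second-order recurrent networks [25] recover a model of the same dimension as the target, under rank conditions. Such conditions can be avoided by using conditional queries [18] or by assuming a random target [8]. For general automata on uniformly random discrete inputs there is cryptographic evidence of hardness [9]. Approximate minimization of weighted automata [1] bounds the error by the discarded Hankel singular values, but gives no a priori bound on how many must be kept. We know of no earlier polylogarithmic bound, on states or on labels, that covers arbitrary stationary machines.

Rabin [24] and Maass and Sontag [19] showed that noise on the state forces a machine to forget. In our setting only the input is noisy, and the state need not mix. Universality theorems for Volterra series, state-affine systems and linear recurrences [4, 13, 21] give approximants related to (10). They do not give a size polynomial in the number of bits of memory and independent of the horizon.

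The closest result in spirit is that of Sharan et al. [29]. Without a mixing assumption, they predict the next output of an HMM from its last $O(\log m/\epsilon)$ outputs, using a table whose size is exponential in this window. A tagger has no access to earlier tags, and Theorem 4 shows that short windows then fail. Spectral filtering [14] handles long memory for symmetric linear dynamics. Its nonlinear extension [10] also predicts from past outputs, with bounds that depend on an observer condition number.

For independent inputs, low-degree regression [17] already applies to soft features, with $(kT)^{O(\log(1/\epsilon))}$ coefficients. Theorem 4 shows that truncating the input cannot replace $T$ by less than $m^2$. Theorem 1 replaces it by $\log m$. Low-degree approximation under dependent inputs has recently been developed in [7, 11]. Lemma 4 is in the same spirit, and obtains an exponential tail from softness.

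Several ingredients have known sources. The trace bound in Lemma 1 is a level-$d$ inequality [20], a tool used to limit small memories in [12]. The exponent $3/2$ in (7) corresponds to the threshold $1/3$ that Braverman, Garg and Zamir [5] established for the coin problem, and a pairwise-distance potential appears in [6]. The bound on $\lambda_j$ is a discrete form of an inequality of Borwein and Erdélyi [3]. Lemma 3 draws on the link between trace-class Hankel operators and sums of exponentials [22, 28], and on Maurey's sampling argument [23]. Step 2 of the algorithm is the Frank–Wolfe method [16].

## 5 Lower Bounds

In this section the inputs are independent and uniform on $[-1,1]$, and $\bar x_t=\operatorname{sign}x_t$. Topics and tags take the values $\pm1$, and $\phi_\pm(a)=(1\pm\rho\operatorname{sign}a)/2$. The value $\rho=1/2$ satisfies (1) with $\gamma=1/2$. The value $\rho=1$ is a hard partition. The approximating model may use any features.

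### 5.1 Feature Functions

**Theorem 3.**

*(a) Let $\rho=1/2$, let $q\ge1$ and let $\ell\ge3$ be odd. There is a stationary tagger with $m=4^{q\ell}$ states for which every CWFST with error at most $\epsilon=32^{-q}/8$ at all $(t,T)$ has more than $\ell^q/2=S^{\Omega(\log(1/\epsilon))}$ states.*

*(b) Let $\rho=1$ and $m=4^n$. There is a stationary tagger with $m$ states for which every CWFST with error below $1/4$ at all $(t,T)$ has more than $\sqrt m/2$ states.*

*Proof.* Both taggers store the last $2n$ topics, with $n=q\ell$ in (a), and emit a fixed function of them. Consider $t=T=2n$, and let $g=\mathbb E[y_T\mid x]$.

For a CWFST with $\hat m$ states put $\hat g=\hat P_T(+\mid x)-\hat P_T(-\mid x)$. Since $p(x)$ factorizes, $\hat g$ has rank at most $\hat m$ as a kernel in $(x_{1:n},x_{n+1:2n})$. The error is at least $\|g-\hat g\|^2/2$. By the Eckart–Young theorem, this is at least half the sum of the squared singular values of $g$ beyond the first $\hat m$.

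For (a), let the tag be $H(z_1z_{n+1},\dots,z_nz_{2n})$, where $H$ is the product of the majorities of $q$ disjoint blocks of size $\ell$. In terms of the Fourier coefficients of $H$,

$$g=\sum_{U\subseteq[n]}\hat H(U)\,4^{-|U|}\prod_{i\in U}\bar x_i\prod_{i\in U}\bar x_{n+i}.$$

So the singular values are $|\hat H(U)|4^{-|U|}$. The squared degree-one coefficients of majority are equal and sum to at least $2/\pi>1/2$ [20]. Each of the $\ell^q$ sets with one element in every block therefore gives a squared singular value of at least $(32\ell)^{-q}$. If $\hat m\le\ell^q/2$, the error is at least $32^{-q}/4$. Here $S=\Theta(\ell)$ and $\log(1/\epsilon)=\Theta(q)$.

For (b), let the tag be $(-1)^{|\{i\le n:\ z_i=z_{n+i}=-1\}|}$. Then $g$ is a Hadamard kernel with $2^n$ singular values equal to $2^{-n/2}$. If $\hat m\le2^{n-1}$, the error is at least $1/4$. □

The label bound also fails for hard partitions. Let the tag be a uniformly random function of the last $n$ topics, which needs $m=2^n$ states. After $m/2$ labels at positions $t\ge n$, a fresh window is unseen with probability at least $1/2$. Every learner then has expected error at least $1/4$.

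### 5.2 Comparison with Other Models

Even with soft features, neither probabilistic taggers nor windows of recent inputs achieve the compression of Theorem 1.

**Theorem 4.** *Let $\rho=1/2$. There is an absolute constant $\epsilon_0>0$ such that, for every $m\ge3$, some stationary $m$-state tagger has the following properties at $t=T=2m^2$.*

*(a) Every stationary mixture tagger approximating it with error at most $\epsilon_0$ has $\Omega(m^{2/5})$ states.*

*(b) Every predictor that uses only the last $m^2$ inputs has error greater than $\epsilon_0$.*

*Proof.* Let $h_t$ be $h_{t-1}+z_t$ clipped to $\{0,\dots,m-1\}$. The uniform law is invariant. Let the tag have conditional mean $v(h_t)$, where $v(h)=\cos(\pi(h+\frac12)/m)$. The function $v$ is an eigenfunction of the walk with eigenvalue $\lambda=\cos(\pi/m)$. A telescoping sum over $h$ gives

$$\mathbb E[y_t\bar x_{t-j}]=\rho\lambda^j\,\frac{v(m-1)-v(0)}m=-\frac{\lambda^j}m\cos\frac\pi{2m}.$$

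The sum of the squares of these correlations over $m^2\le j<2m^2$ is at least $\cos^2(\pi/(2m))\lambda^{4m^2}$. This is bounded below by an absolute constant $a^2>0$. Put $\epsilon_0=a^2/8$.

A predictor using only the last $m^2$ inputs is uncorrelated with all these signs. By Bessel's inequality its error is at least $a^2/2$, which proves (b).

Now suppose a stationary mixture tagger with $m'$ states has error at most $\epsilon_0$. Its conditional mean tag is within $a/2$ of the true one in $L^2$. So its squared correlations with the same signs sum to at least $a^2/4$.

Apply Lemma 2 to this tagger, with letters $x_t$, configurations $(h_t,y_t)$, $\chi_1=\operatorname{sign}$ and $K=2$, and with the tag as the unit vector $v$. The correlation at lag $j$ is $\langle1,B_1A^jv\rangle$, whose absolute value is at most $\|B_1A^jv\|_1$. Hence $a^2/4\le2(2m')^{5/4}m^{-1/2}$, which proves (a). □

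## 6 Conclusions

We have shown that, under soft features, the existence of a small CWFST for the tag marginals need not be assumed. For fixed accuracy, every stationary tagger with $B$ bits of memory is approximated by a CWFST of size polynomial in $B$, and such a model can be learned from polynomially many labels in $B$. Hard partitions and probabilistic weights can each force a size exponential in $B$.

The exponent of the size bound is optimal up to a factor depending on $\gamma$, which we have not tried to optimize. The exponent in the label bound is $\log^2(1/\epsilon)$. Whether it can be reduced to $\log(1/\epsilon)$ within the same running time remains open.
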